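\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbf{R}}
\newcommand{\TMIN}{T_{\scriptscriptstyle{MIN}}}
\newcommand{\TMAX}{T_{\scriptscriptstyle{MAX}}}
\newcommand{\eps}{\varepsilon}

\title{Minimum Time Through Ordered Points With Bounded Acceleration Is Weakly NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A point in the plane starts from rest, has acceleration of Euclidean norm at most one, and must pass through given points in a given order with free final velocity. We prove that computing the minimum time is NP-hard, although there are no obstacles and no choice of order. The hardness is weak: it uses exponentially small relative errors, and the minimum time has a fully polynomial approximation scheme. We also give a concave program that produces the unique fastest path when a positivity condition holds, and we verify this condition for the baseball diamond.
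\end{abstract}

\begin{keywords}
minimal time paths, bounded acceleration, waypoints, NP-hardness
\end{keywords}

\begin{AMS}
49K15, 49M29, 68Q17, 68W25
\end{AMS}

\section{Introduction}

We study the fastest planar path $X(t)$ with $|X''|\le1$ that starts from rest and visits a list of points in order. Carozza, Johnson, and Morgan \cite{CJM} computed such a path numerically for a runner circling the bases. Johnson \cite{J} treated a single leg with both end velocities prescribed, and reduced it to a search over a rotation, a dilation, and a vertical flip.

With many legs the intermediate velocities and passage times must be found as well. For fixed passage times the constraints are convex, and on a line the minimizer is unique \cite{P}. In the plane no discrete choice is apparent, so one might expect the problem to be convex in suitable variables. It has been treated as a convex first step in planning quadrotor flights \cite{FS}. Methods for it and its relatives include search over sampled velocities \cite{PS}, alternating convex programs \cite{M}, and semidefinite relaxation \cite{Y}.

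The closest hardness results we know of have a combinatorial choice built in. Minimum time motion among obstacles in space is NP-hard \cite{DXCR}, as is a lattice model in which the order of the points is free \cite{VTSP}. With order and velocities prescribed, the lattice model is solvable in linear time \cite{CDL}.

This paper makes three contributions. First, the planar problem is NP-hard with prescribed order and no obstacles. The discrete choice turns out to be the flip in \cite{J}: when acceleration nearly reverses it swings through the left or the right, and each such swing can hold one bit. Second, the minimum time can be estimated to relative error $\epsilon$ in time polynomial in the input length and $1/\epsilon$. By the first result, $1/\epsilon$ cannot be replaced by $\log(1/\epsilon)$ unless P${}={}$NP. Third, we give a test for global optimality and use it to prove that the baserunner's fastest path is unique.

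\section{Time Minimizing Routes}

A \emph{route} is a list $P_0,\dots,P_N$ with consecutive points distinct. A \emph{path} has Lipschitz velocity $v=X'$ and acceleration $|a|\le1$, starts from rest at $P_0$, and visits the points in order. Its final velocity is free. Let $\TMIN$ be the infimum of the durations of paths. Input numbers are written in binary.

\begin{theorem}\label{thm:hard}
Given a planar route with integer coordinates and an integer $H$, it is NP-hard to distinguish $\TMIN\le H$ from $\TMIN\ge H+1$.
\end{theorem}

Projection onto the plane of the route extends this to all higher dimensions.

\begin{theorem}\label{thm:approx}
For a planar route with rational coordinates and rational $0<\epsilon<1$, the value $\TMIN$ can be computed within a factor $1+\epsilon$ in time polynomial in the input length and $1/\epsilon$.
\end{theorem}

Both are proved in section \ref{sec:num}. We begin with a comparison formula. Throughout, $c$ and $C$ denote positive constants, independent of the route, that may change from line to line.

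A \emph{leg} is an arc with $|a|\le1$, displacement $d\ne0$, and duration $T$. Its end velocities are
\begin{equation}\label{eq:ends}
v_0=\frac dT-T\int_0^1(1-t)\,a(Tt)\,dt,\qquad v_1=\frac dT+T\int_0^1t\,a(Tt)\,dt .
\end{equation}
Given vectors $p_0,p_1$, let $p$ be their linear interpolant on $[0,T]$, and put
\[
q=-p',\qquad \mu=(p_0-p_1)\cdot d,\qquad \nu=\int_0^1|(1-t)p_0+tp_1|\,dt .
\]
Integration by parts gives
\begin{equation}\label{eq:parts}
p_1\cdot v_1-p_0\cdot v_0=T\nu-\frac\mu T-G,\qquad G=\int_0^T(|p|-p\cdot a)\,dt\ge0 .
\end{equation}
The leg is \emph{stationary} with \emph{costate} $p$ if
\begin{equation}\label{eq:stat}
a=p/|p|,\qquad |p|+q\cdot v=1 .
\end{equation}
These are Pontryagin's conditions, the first being the bilinear tangent law \cite{CJM,J}. The first makes $|p|+q\cdot v$ constant, so the second amounts to $\nu+\mu/T^2=1$. For a stationary leg put
\[
\alpha=q\cdot d=\mu/T=T(1-\nu).
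\]

Take any other leg with the same displacement, marked by tildes. Define its \emph{defect} $D$, and two measures of its distance from the stationary leg, by
\[
D=\tilde T-T-p_1\cdot(\tilde v_1-v_1)+p_0\cdot(\tilde v_0-v_0),
\]
\[
\rho=\tilde T/T,\qquad E=\int_0^1|\tilde a(\tilde Tt)-a(Tt)|\,dt .
\]

\begin{lemma}\label{lem:defect}
We have $D=\tilde G+\alpha(\rho-1)^2/\rho$ and $\tilde G\ge c\rho E^3$, with $c$ locally uniform in the stationary leg.
\end{lemma}

\begin{proof}
Subtracting (\ref{eq:parts}) for the two legs gives the identity. Rescale both time intervals to $[0,1]$. Then $\tilde G\ge\frac12\rho T\int|p|\,|\tilde a-a|^2$. The set where $|p|\le cE$ has measure at most $E/4$, so its complement contributes at least $E/2$ to $E$. Apply Cauchy--Schwarz there.
\end{proof}

On the convex set $\mu\ge0$, $\nu\le1$, the function $\Psi=2\sqrt{\mu(1-\nu)}$ is concave in $(p_0,p_1)$. By (\ref{eq:parts}), every leg satisfies
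\begin{equation}\label{eq:dual}
T\ge\Psi+p_1\cdot v_1-p_0\cdot v_0 .
\end{equation}
If $\Psi>0$, then $T=\sqrt{\mu/(1-\nu)}$ and $a=p/|p|$ define a stationary leg with $\alpha>0$ that gives equality. Differentiating and using (\ref{eq:ends}),
\begin{equation}\label{eq:grad}
\nabla\Psi=(v_0,-v_1).
\end{equation}

\begin{lemma}\label{lem:smooth}
Suppose a stationary leg has $\alpha>0$ and $p_0,p_1$ linearly independent. Near its boundary values the least duration $\mathcal T(v_0,v_1)$ of a leg is analytic in $(v_0,v_1,d)$. It is attained by a stationary leg with $\nabla\mathcal T=(-p_0,p_1)$.
\end{lemma}

\begin{proof}
Since $p$ does not vanish, $\Psi$ is analytic. Along a line in $(p_0,p_1)$,
\[
\Psi''=-T\nu''-\frac\Psi4\left(\frac{\mu'}{\mu}+\frac{\nu'}{1-\nu}\right)^2 .
\]
The first term vanishes only if the variation of $p$ is everywhere parallel to $p$. By independence it is then a constant multiple of $p$, and the second term is negative. So (\ref{eq:grad}) is locally invertible, and (\ref{eq:dual}) finishes the proof.
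\end{proof}

For a route let $\mu_j,\nu_j,\Psi_j$ be formed from $p_{j-1},p_j$ and $d_j=P_j-P_{j-1}$. Consider the concave program
\begin{equation}\label{eq:prog}
\text{maximize }\sum\Psi_j\quad\text{subject to}\quad \mu_j\ge0,\quad\nu_j\le1,\quad p_N=0 .
\end{equation}
Its feasible set is compact. A related relaxation is used for a single rest-to-rest leg in \cite[\S VI]{M}.

\begin{proposition}\label{prop:base}
If (\ref{eq:prog}) has a maximizer with every $\Psi_j>0$, then its value is $\TMIN$, and the associated stationary legs form the unique fastest path. This holds for one circuit of the vertices of a square.
\end{proposition}

\begin{proof}
The gradient vanishes at such a maximizer, so by (\ref{eq:grad}) the legs join into a path starting from rest. The excess time of any other path is the sum of its defects, which is positive by lemma \ref{lem:defect}.

For the square take $d_j=(1,0),(0,1),(-1,0),(0,-1)$ and the test point
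\[
10p_0=(8,-3),\quad10p_1=(-4,6),\quad10p_2=(-4,-4),\quad10p_3=(6,-6).
\]
Then $\mu_j=1.2,\,1,\,1,\,0.6$ and $\nu_4=0.3\sqrt2$. Cauchy--Schwarz gives $3\nu_j^2\le0.75,\,0.76,\,1.04$ for $j=1,2,3$. The maximum is therefore at least
\[
1.549+1.409+1.282+1.175>4+\sqrt2 .
\]
Straight legs from rest in (\ref{eq:dual}) show that always $\Psi_j\le2$ and $\Psi_4\le\sqrt2$. Hence a maximizer has $\Psi_1,\Psi_2,\Psi_3>0$.

Suppose it has $\Psi_4=0$. If only one of $\mu_4$ and $1-\nu_4$ vanished, moving a fraction $t$ toward the test point would gain $c\sqrt t$ and lose at most $Ct$. So both vanish and $p_3=\pm2d_3$. The plus sign contradicts $\mu_3\ge0$, $\nu_3\le1$. For the minus sign, apply (\ref{eq:dual}) to the leg from rest with $a=d_3$ for time $\sqrt2$ and then $a=-d_3$ for time $2\sqrt2$. This gives $\Psi_3\le\sqrt2$ and a total of at most $4+\sqrt2$, a contradiction.
\end{proof}

We look for hard routes just beyond the reach of this test, with $\alpha$ slightly negative on some legs. Section \ref{sec:norm} shows that directions of travel may be prescribed at chosen points. Section \ref{sec:mod} builds a module that favors two flips equally. To first order, the change in kinetic energy at its exit is a multiple of the change at its entrance, plus or minus a chosen amount. Section \ref{sec:num} chains modules to form a signed sum and charges for its square.

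\section{Normalization}\label{sec:norm}

\subsection{Transformations}

Rotations preserve stationary legs. So does dilation by $b>0$, which multiplies times and velocities by $b$ and lengths by $b^2$, fixes $p_0,p_1$, and divides $q$ by $b$.

Two operations repair small errors. Adding a cubic polynomial moves the endpoints of a leg by any amounts up to $\beta_1$ and its end velocities by any amounts up to $\beta_2$. It changes acceleration by at most
\begin{equation}\label{eq:cubic}
12\beta_1/T^2+6\beta_2/T .
\end{equation}
Afterwards, if $|a|\le1+\beta$, slowing uniformly by the factor $1+\beta$ restores $|a|\le1$.

A \emph{broken path} is allowed finitely many velocity jumps from $se$ to $s'e$, where $|e|=1$ and $s,s'\ge0$. Several may occur in succession at one instant. Its \emph{cost} is its duration plus the sum of the sizes $|s-s'|$.

\begin{lemma}\label{lem:broken}
A broken path can be reparametrized as a path whose duration is at most the cost. Velocities are multiplied by factors in $[0,1]$.
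\end{lemma}

\begin{proof}
Suppose the last upward jump occurs at time $0$, from speed $s'$ to $s$. Then $|v(t)|\le s+t$ afterwards. For $t\ge0$ replace $X(t)$ by $X(\phi(t))$, where
\[
s+\phi=\sqrt{s^2+2s't+t^2}.
\]
Here $\phi'(0)=s'/s$, $0\le\phi'\le1$, $\phi''\ge0$, and $\phi'^2+(s+\phi)\phi''=1$. So the jump disappears, no other jump grows, and $|a|\le1$. Since $\phi\ge t-(s-s')$, the delay is at most $s-s'$. Remove all upward jumps in this way, then reverse time to remove the downward ones.
\end{proof}

\subsection{The Gated Problem}

A \emph{gate} is an interior point of a route together with a unit vector $e$. A path must pass it with velocity a nonnegative multiple of $e$.

\begin{lemma}\label{lem:gate}
Let a gated route have at most $R\ge2$ legs, with lengths $|d_j|\in[1/R,R]$, and let $0<\beta\le R^{-C}$. Move each point by at most $\beta^2$. Replace each moved gate $(P,e)$ by the ordinary point $P$ followed by a point within $\beta^3$ of $P+\beta^2e$. Then $\TMIN$ changes by at most $R^C\beta$.
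\end{lemma}

\begin{proof}
Stopping at every point takes time at most $R^C$ on either route. We may thus assume that speeds are at most $R^C$ and that each original leg lasts at least $R^{-C}$. By (\ref{eq:cubic}), errors of size $R^C\beta$ at the ends of these legs can be repaired in additional time $R^C\beta$.

Given a gated path, insert at each gate a straight accelerating leg joining the new pair. It lasts at most $2\beta$. Then repair.

Conversely, suppose a path crosses a pair in time $T$. By (\ref{eq:ends}), both end velocities are within $T/2$ of the mean velocity. If $T\le\beta$, both are within $R^C\beta$ of one nonnegative multiple of $e$, and we delete the leg. If $T>\beta$, the two speeds sum to at most $T+4\beta$, and we replace the leg by a jump to rest and a jump from rest. Repair, and apply lemma \ref{lem:broken}.
\end{proof}

\section{Modules}\label{sec:mod}

We write the continuous accelerations of \cite{J} as
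\begin{equation}\label{eq:family}
a(t)=\R_\theta\frac{(-t,\delta)}{\sqrt{t^2+\delta^2}},\qquad -A\le t\le B,
\end{equation}
where $\R_\theta$ is rotation by $\theta$. The sign of $\delta$ is the flip, and $\delta=0$ gives bang-bang acceleration. Let $I_j=\int_{-A}^Bt^j(t^2+\delta^2)^{-1/2}dt$. Integrating $a$ and $ta$ gives
\begin{equation}\label{eq:moments}
v_1-v_0=\R_\theta(-I_1,\delta I_0),\qquad Av_0+Bv_1-d=\R_\theta(-I_2,\delta I_1).
\end{equation}
For $A,B>0$ and small $\delta$,
\begin{equation}\label{eq:I}
\begin{gathered}
I_0=\log(4AB/\delta^2)+O(\delta^2),\qquad I_1=B-A+O(\delta^2),\\
I_2=\tfrac12(A^2+B^2)-\tfrac12\delta^2(I_0-1)+O(\delta^4),
\end{gathered}
\end{equation}
with remainders analytic in $(A,B,\delta)$.

\subsection{The Bang-Bang Leg}

Consider the stationary leg
\[
v=(1-|t|,\,w),\qquad p=(-t,0),\qquad -A\le t\le B .
\]
With $T=A+B$ and $W=(A^2+B^2)/2$, it has $\alpha=T-W$ and $d=(\alpha,wT)$. Write $v_1=se$ with $|e|=1$, $s>0$, and put a gate with direction $e$ at the end. We work near the \emph{critical values}
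\[
A=1,\qquad B=1+\sqrt2,\qquad w=2\sqrt{1+\sqrt2},
\]
at which $\alpha=0$ and $s=T=B(B-1)$.

A competing leg has \emph{variation} $\zeta=(x,y,\sigma)$ if its end velocities are $v_0+(x,y)$ and $\sqrt{s^2+2\sigma}\,e$. With $\hat\sigma=\sigma/s^2$, define linear forms in $\zeta$ by
\[
\begin{aligned}
\tau&=-Ax+B(B-1)\hat\sigma,& t_0&=\frac{(A-B)\tau}{2T}+\frac{x+(B-1)\hat\sigma}2,\\
k&=-Ay-Bw\hat\sigma-w\tau,\quad& z&=w\hat\sigma-y+(B-A)k/W .
\end{aligned}
\]
At the critical values,
\begin{equation}\label{eq:crit}
t_0=\frac x{\sqrt2},\quad y=wx-k-wB^2\hat\sigma,\quad w(1+B^2)\hat\sigma=z+wx-\Big(1+\frac{\sqrt2}W\Big)k ,
\end{equation}
so $(t_0,k,z)$ are coordinates for $\zeta$. Put
\[
Q_0(\zeta)=t_0^2+\frac{k^2}{2W}+\frac{\alpha\tau^2}{T^2},\qquad K=2\sqrt{AB}\,\exp\Big(-\frac{(B-A)^2}{2W}\Big).
\]
Define an even function $\psi$ near $0$ parametrically by
\[
\ell=\log(K^2/\delta^2),\qquad z=\delta\ell,\qquad \psi(z)=\tfrac12\delta^2(\ell-1),
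\]
with $\psi(0)=0$. Then $\delta$ is a $C^1$ function of $z$, and $\psi'(z)=\delta$.

\begin{lemma}\label{lem:bang}
There are $c_0,c_1>0$ such that the following hold uniformly for $(A,B,w)$ near the critical values.
\begin{enumerate}
\item Each $|\zeta|\le c_0$ is the variation of a leg with defect
\[
D_*(\zeta)=Q_0(\zeta)+\psi(z)+O(|\zeta|^3).
\]
\item Every competing leg that obeys the gate and has $D\le c_1$ satisfies $|\zeta|\le c_0$ and
\[
D\ge D_*(\zeta)\ge|\zeta|^2\Big(\frac c{\log(1/|\zeta|)}-C|\alpha|\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Use the legs (\ref{eq:family}) with displacement $d$ and parameters $(\tilde A,\tilde B,\theta,\delta)$ near $(A,B,0,0)$. Take as coordinates
\[
\tilde\tau=\tilde T-T,\qquad \tilde t_0=\rho A-\tilde A,\qquad \tilde k=W\theta-(B-A)\delta,\qquad \tilde z=\delta\ell .
\]
By (\ref{eq:moments}) and (\ref{eq:I}), the changes $(x,y)$ and $(x_1,y_1)$ in the end velocities are analytic in these four coordinates and $\delta$. Hence they are $C^1$ in the four coordinates. Up to quadratic errors,
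\[
\begin{aligned}
x_1-x&=(\tilde A-A)-(\tilde B-B),\quad& Ax+Bx_1&=-\tilde\tau,\\
y_1-y&=\tilde z-(B-A)\tilde k/W,& Ay+By_1&=-\tilde k-w\tilde\tau .
\end{aligned}
\]
This system is invertible, so every small $\zeta$ is attained. Since $(x_1,y_1)=(1-B,w)\hat\sigma+O(\sigma^2)$, the four coordinates equal $\tau,t_0,k,z$ up to $O(|\zeta|^2)$.

Stretched over $[-\tilde A,\tilde B]$, the original costate is $(\tilde t_0-t,0)/\rho$. Therefore
\[
\begin{aligned}
\rho\tilde G&=\int_{-\tilde A}^{\tilde B}|t-\tilde t_0|\,dt-(I_2-\tilde t_0I_1)\cos\theta-\delta(I_1-\tilde t_0I_0)\sin\theta\\
&=\tilde t_0^{\,2}+\tfrac12W\theta^2-(B-A)\theta\delta+\tfrac12\delta^2(I_0-1)+O(|\zeta|^3)\\
&=\tilde t_0^{\,2}+\tilde k^2/(2W)+\psi(\tilde z)+O(|\zeta|^3).
\end{aligned}
\]
Part 1 follows from lemma \ref{lem:defect} and $|\psi'(z)|\le|z|$. The last inequality of part 2 follows from $\psi(z)\ge cz^2/\log(1/|z|)$, after decreasing $c_0$.

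Now take any competing leg, and write $\wedge$ for the planar cross product. The gate and (\ref{eq:ends}) give $|e\wedge d|\,|\tilde T^{-2}-T^{-2}|\le E$, and $e\wedge d\ne0$. Thus $|1-\rho^{-1}|\le|1-\rho^{-2}|\le CE$, and $\rho\ge c$ because $E\le2$. Lemma \ref{lem:defect} gives
\[
D\ge\rho E^2(cE-C|\alpha|).
\]
If $D\le c_1$, then $E\le C(|\alpha|+c_1^{1/3})$. So $\rho-1$ and $\zeta$ are as small as we please.

Finally apply (\ref{eq:parts}) to this leg, taking $p_0,p_1$ to be the end values of $\R_\theta(-t,\delta)$ for the leg of part 1 with the same $\zeta$. It gives $\tilde T\nu-\mu/\tilde T\ge p_1\cdot\tilde v_1-p_0\cdot\tilde v_0$, with equality for the leg of part 1. The left side has derivative close to $1$ for $\tilde T$ near $T$. So the leg of part 1 takes no longer, and $D\ge D_*$.
\end{proof}

Because $\psi(z)/z^2\to0$ as $z\to0$, any small negative quadratic term creates two minima, one for each flip.

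\begin{lemma}\label{lem:well}
For large $L$ let $U(z)=\psi(z)-z^2/(2L)$, $\delta^*=Ke^{-L/2}$, and $z^*=L\delta^*$. On a neighborhood of $0$ independent of $L$,
\[
U(z)\ge-\tfrac12(\delta^*)^2+\frac{(|z|-z^*)^2}{6L^2},
\]
with equality at $z=\pm z^*$.
\end{lemma}

\begin{proof}
At $z^*$ we have $\ell=L$, which gives the equality. For $z>0$ and $\ell>2$, we have $U'=z(1/\ell-1/L)$ and $d\ell/d\log z\le-2$. If $z>z^*$, then $L-\ell\ge2(1-z^*/z)$, so $U'\ge2(z-z^*)/L^2$. If $z<z^*$, then $\ell-L\ge2(1-z/z^*)$, so $-U'\ge z(1-z/z^*)/L^2$. Integrate from $z^*$.
\end{proof}

\subsection{The Continuous Acceleration Leg}

The preceding leg must pass a change of speed forward without favoring either flip. For a leg as in lemma \ref{lem:smooth}, let a dot denote the derivative with respect to initial speed, with $d$, $v_1$, and the direction of $v_0$ fixed. Put $m=p_0\cdot v_0/|v_0|$.

\begin{lemma}\label{lem:curve}
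There is an analytic family of legs, with parameter $\lambda$ near some $\lambda_0$, that end at rest, satisfy the hypotheses of lemma \ref{lem:smooth}, and have $1/3<m<1/2$. The function $f(\lambda)=p_1\wedge\dot p_1$ has a simple zero at $\lambda_0$, and there $p_1\wedge\dot q\ne0$.
\end{lemma}

\begin{proof}
Take (\ref{eq:family}) on $[-\lambda,1]$ with $\theta=0$, $v_1=0$, small $\delta>0$, and $\lambda$ near $\sqrt2-1$. This leg is stationary with $p=(-t,\delta)/\sqrt{1+\delta^2}$. Put $\gamma=\delta\log(1/\delta^2)$ and $b=(1+2\lambda-\lambda^2)/2$. By (\ref{eq:moments}),
\[
v_0=(1-\lambda,\,-\gamma)+O(\delta),\qquad d=(b,\,-\lambda\gamma)+O(\delta).
\]
So $\alpha\to b>0$ and $m\to\lambda$ as $\delta\to0$. Three quantities are invariant under rotation and dilation:
\[
\begin{aligned}
\varphi&=\arg d-\arg v_0&&=\gamma\,\frac{1+\lambda^2}{2(1-\lambda)b}\,(1+o(1)),\\
\vartheta&=\arg(-p_1)-\arg d&&=\gamma\,\frac\lambda b\,(1+o(1)),\\
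\chi&=|d|^{1/2}\,q\wedge p_1&&=\delta\sqrt b\,(1+o(1)).
\end{aligned}
\]
By (\ref{eq:I}), each $o(1)$ is a combination of $\gamma$ and $\delta/\gamma$ with coefficients analytic in $(\lambda,\delta,\gamma)$. Its first two derivatives in $(\lambda,\log\delta)$ therefore tend to zero, as do those of $\log(\gamma/\delta)$. Differentiating along level curves of $\varphi$, we obtain
\[
\begin{aligned}
\frac{d\log\vartheta}{d\lambda}&=\Big(\log\frac{\lambda(1-\lambda)}{1+\lambda^2}\Big)'+o(1)=\frac{1-2\lambda-\lambda^2}{\lambda(1-\lambda)(1+\lambda^2)}+o(1),\\
\frac{d\log\chi}{d\lambda}&=\Big(\log\frac{(1-\lambda)b^{3/2}}{1+\lambda^2}\Big)'+o(1),
\end{aligned}
\]
with errors small in $C^1$ as functions of $\lambda$. At $\sqrt2-1$ the first limit has a simple zero and the second equals $-1-\sqrt2/4$. Fix a rational $\delta$ so small that the first expression has a simple zero $\lambda_0$ nearby, at which the second is nonzero.

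Now vary the initial speed of one of these legs. The stationary legs of lemma \ref{lem:smooth} still end at rest, so they have $|p_1|=1$. Up to rotation and dilation they belong to the two-parameter family above, and $(\lambda,\delta)$ moves analytically along a level curve of $\varphi$. The invariant $|v_0|^2/|d|$ is an analytic function of $(\lambda,\delta)$ and changes at a nonzero rate, so $\dot\lambda\ne0$. Hence $f=\dot\vartheta$ has a simple zero at $\lambda_0$. There $\dot p_1=0$ and $\dot\chi\ne0$, so $p_1\wedge\dot q\ne0$.
\end{proof}

\subsection{Joining the Legs}

A \emph{module} consists of an entrance gate, a large copy of a leg near those of lemma \ref{lem:curve}, an ordinary point, and a bang-bang leg with its exit gate. It depends on $(\eps,\lambda,B)$ near $(0,\lambda_0,1+\sqrt2)$ as follows.

Determine $s$, and hence $w>0$, from $B(B-1)/s=1-\eps s$. Take $d$ and $v_0$ from lemma \ref{lem:curve}, and solve for a vector $p_1$ and a number $\omega$:
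\[
p_1=\nabla_{v_1}\mathcal T(v_0,\omega V),\qquad \omega=\frac{\eps|v_0|}{1-m}.
\]
Here $A=|p_1|$, the vector $V$ is $(1-A,w)$ in the positively oriented frame with first axis along $p_1$, and $m$ is evaluated at $(v_0,\omega V)$. At $\eps=0$ the solution has $\omega=0$ and $A=1$, and the Jacobian is triangular with unit diagonal. So the solution is analytic in the parameters, and $\omega/\eps$ has a positive limit.

For $\eps>0$, dilate the stationary leg with end velocities $v_0,\omega V$ by $1/\omega$. Follow it by the bang-bang leg, drawn in the frame just described. Velocity and costate are continuous at the joint. The entrance speed is $S=(1-m)/\eps$, the entrance gate has direction $e_0=v_0/|v_0|$, and at both gates
\begin{equation}\label{eq:match}
p\cdot v/|v|=1-\eps|v| .
\end{equation}

Change the entrance speed to $\tilde S=\sqrt{S^2+2\sigma^-}$, and let $T_*(\zeta)$ be the duration of the leg in part 1 of lemma \ref{lem:bang}. Define
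\[
\begin{aligned}
\Phi(\sigma^-,x,y)&=\tilde S+\omega^{-1}\mathcal T\big(\omega\tilde Se_0,\ \omega V+\omega(x,y)\big),\\
F(\sigma^-,\zeta)&=\Phi(\sigma^-,x,y)+T_*(\zeta)-\sqrt{s^2+2\sigma}.
\end{aligned}
\]
Thus $F$ is the time in the module, plus entrance speed, minus exit speed.

\begin{proposition}\label{prop:module}
One can choose $\lambda,B$ as analytic functions of $(\eps,h,\kappa)$ near $0$ so that, for small $\eps>0$ and $|h|,|\kappa|\le\eps$,
\begin{equation}\label{eq:normal}
\begin{aligned}
F-F(0)={}&\eps(\sigma^--\sigma)+h^-(\sigma^-)^2-h\sigma^2+M(\zeta-zr-\sigma^-r')\\
&+\psi(z)-\kappa z^2+O(|\sigma^-|^3+|\zeta|^3).
\end{aligned}
\end{equation}
Here $M$ is a quadratic form with $M\ge c|\zeta|^2$ on the plane $z=0$. The vectors $r,r'$ and the number $h^-$ satisfy $z(r)=1$, $z(r')=0$, and
\[
c\le|\sigma(r)|\le|r|\le C,\qquad c\eps^3\le|\sigma(r')|\le|r'|\le C\eps^3,\qquad |h^-|\le C\eps^3 .
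\]
The bang-bang leg has $|\alpha|\le C\eps$. All constants are uniform.
\end{proposition}

\begin{proof}
The function $\omega\Phi$ is analytic in $(\omega^2\sigma^-,\omega x,\omega y)$ and the parameters. So, with a uniform cubic remainder,
\[
\Phi=\Phi(0)+\eps\sigma^-+Ax+\omega Q_1(x,y)+\omega^2\sigma^-g(\zeta)+\omega^3g_0(\sigma^-)^2+\cdots .
\]
Here $Q_1$ is quadratic and $g(\zeta)=g_1x+g_2y$, where $(g_1,g_2)=\dot p_1/|v_0|$ is evaluated on the undilated leg. All coefficients are analytic in the parameters. By (\ref{eq:match}),
\[
T_*=T-Ax+(1-\eps s)\big(\sqrt{s^2+2\sigma}-s\big)+D_* .
\]
Put $M=Q_0+\omega Q_1+(h+\eps/(2s^2))\sigma^2$. Up to a cubic remainder,
\begin{equation}\label{eq:raw}
F-F(0)=\eps(\sigma^--\sigma)-h\sigma^2+M(\zeta)+\omega^2\sigma^-g(\zeta)+\omega^3g_0(\sigma^-)^2+\psi(z).
\end{equation}

At $\eps=h=0$ and the critical values, $M=x^2/2+k^2/(2W)$, which is positive definite on $z=0$. For nearby parameters let $r$ minimize $M$ on $z=1$. We impose
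\begin{equation}\label{eq:tune}
M(r)=-\kappa,\qquad g(r)=0 .
\end{equation}
At the critical values $x(r)=k(r)=0$, so by (\ref{eq:crit}) the numbers $\sigma(r)$, $y(r)$, and $\tau(r)$ are nonzero. When $\eps=h=0$, the value $M(r)$ does not depend on $\lambda$. Its derivative in $B$ at the critical value is $(1-B)\tau(r)^2/T^2\ne0$. Also $g(r)=f(\lambda)y(r)/|v_0|$ has a simple zero at $\lambda_0$. The implicit function theorem now solves (\ref{eq:tune}) for $\lambda,B$. All parameters are within $O(\eps)$ of their limits, and $\alpha=O(\eps)$.

Let $r'$ minimize $M+\omega^2g$ on $z=0$, and put $h^-=\omega^3g_0-M(r')$. Since $r$ is $M$-orthogonal to that plane, completing the square in (\ref{eq:raw}) gives (\ref{eq:normal}).

It remains to estimate $r'$. Differentiating $|p_1|+q\cdot\omega V=1$ gives $g_1=-\omega\,\dot q\cdot V/|v_0|$. Since $V\to(0,w)$, lemma \ref{lem:curve} gives $c\eps\le|g_1|\le C\eps$. Then $g(r)=0$ and $x(r)=O(\eps)$ give $g_2=O(\eps^2)$. Consequently
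\[
x(r')=-\omega^2g_1+O(\eps^4),\qquad k(r')=O(\eps^4).
\]
By (\ref{eq:crit}), $\hat\sigma(r')=x(r')/(1+B^2)+O(\eps^4)$, and the stated bounds follow.
\end{proof}

\section{Complexity}\label{sec:num}

\subsection{Encoding a Partition}

Given positive integers $J_1,\dots,J_n$, it is NP-complete to decide whether $\sum\pm J_i=0$ for some choice of signs \cite{K}. Let $J=\sum J_i$. Let $\Lambda$ be the larger of $(n+\lceil\log_2J\rceil)^2$ and a sufficiently large fixed integer. Put
\[
\eps=1/\Lambda,\qquad Z=J\Lambda^{4n}=e^{o(\Lambda)} .
\]

We choose $n$ modules in reverse order, starting from $h_n=-\eps$ and $\Gamma_n=1$. Module $i$ is given by proposition \ref{prop:module} with $h=h_i$ and $\kappa=1/(2L_i)$, where $L_i\in[\Lambda,3\Lambda]$ solves
\begin{equation}\label{eq:amp}
|\Gamma_i\,\sigma(r_i)|\,z_i^*=J_ie^{-\Lambda},\qquad z_i^*=K_iL_ie^{-L_i/2}.
\end{equation}
Then set $h_{i-1}=h^-$ and $\Gamma_{i-1}=\Gamma_i\,\sigma(r_i')$.

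By induction $|h_i|\le\eps$ and $\Lambda^{-4n}\le|\Gamma_i|\le1$. The logarithm of the left side of (\ref{eq:amp}) is $-L_i/2+o(\Lambda)$, and its derivative in $L_i$ is $-1/2+O(\eps)$. So there is exactly one solution, and the vector $z^*=(z_i^*)$ has Euclidean norm $\|z^*\|\le CZe^{-\Lambda}$.

Put $s_0=0$. Precede module $i$ by a straight leg of length $(S_i^2-s_{i-1}^2)/2$. Rotate and translate the modules so that each straight leg points along the gates at its ends. Finish with a straight leg of length $(\eps^{-2}-s_n^2)/2$.

The \emph{reference path} accelerates fully on the straight legs and follows the stationary legs in the modules. Call its duration $T_0$. A straight leg with direction $e$ is stationary with $p=(1-\eps|v|)e$ and has $\alpha>0$. The final costate is zero. By (\ref{eq:match}), the jump of the costate at each gate is perpendicular to the gate. Hence the duration of any path through the gated route is $T_0$ plus the sum of its defects.

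\subsection{Bounds on Time}

For $\zeta=(\zeta_1,\dots,\zeta_n)$ put $\sigma_0=0$ and
\[
\mathcal F(\zeta)=\sum_{i=1}^n\big(F_i(\sigma_{i-1},\zeta_i)-F_i(0)\big)+\sqrt{\eps^{-2}+2\sigma_n}-\eps^{-1}.
\]

\begin{lemma}\label{lem:global}
Each $\|\zeta\|\le c$ gives a path of duration $T_0+\mathcal F(\zeta)$. Conversely, if a path has duration at most $T_0$, then the variations of its bang-bang legs satisfy $\|\zeta\|\le e^{-c\Lambda}$, and its duration is at least $T_0+\mathcal F(\zeta)$.
\end{lemma}

\begin{proof}
For the first claim, accelerate fully on the straight legs and use lemmas \ref{lem:smooth} and \ref{lem:bang} on the others.

For the converse, the defects sum to at most zero. Those of the straight and curved legs are nonnegative by lemma \ref{lem:defect}. Those of the bang-bang legs are at least $-e^{-c\Lambda}$ by lemma \ref{lem:bang}, because $|\alpha|\le C/\Lambda$. So every defect is at most $ne^{-c\Lambda}$ in absolute value. Lemma \ref{lem:bang} now gives $\|\zeta\|\le e^{-c\Lambda}$, with a smaller $c$.

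Lemma \ref{lem:defect} and (\ref{eq:ends}), applied before dilation, show that the entrance speeds $\tilde S_i$ are within $e^{-c\Lambda}$ of $S_i$. By the definition of the defect, the durations of the straight legs are likewise close to their reference values. Speed on the straight leg before module $i$ is therefore at most $S_i+1\le0.7/\eps$.

Let that leg have direction $e$ and initial speed $\tilde s$, and write $\tilde S_i^2=S_i^2+2\sigma^-$. Its duration is $\tilde S_i-\tilde s+Y$, where
\[
Y=\int(1-a\cdot e)\,dt,\qquad \sigma_{i-1}-\sigma^-=\int(1-a\cdot e)(v\cdot e)\,dt .
\]
Thus $Y\ge1.4\eps|\sigma_{i-1}-\sigma^-|$. Since $\partial\Phi_i/\partial\sigma^-=\eps+O(\eps^2)$,
\[
Y+\Phi_i(\sigma^-,x_i,y_i)\ge\Phi_i(\sigma_{i-1},x_i,y_i).
\]
The bang-bang legs take at least $T_*(\zeta_i)$, and full acceleration is fastest on the last leg. Summing proves the claim.
\end{proof}

\emph{Proof of theorem \ref{thm:hard}.} When (\ref{eq:normal}) is summed, the terms in $\eps$ and $h_i$ telescope. This gives $\mathcal F=\mathcal E+O(\|\zeta\|^3)$, where
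\[
\mathcal E=\sum_{i=1}^n\Big(M_i(\zeta_i-z_ir_i-\sigma_{i-1}r_i')+U_i(z_i)\Big)+(\eps-\eps^3/2)\,\sigma_n^2
\]
and $U_i$ is the function in lemma \ref{lem:well}. Put $\mathcal E_0=-\frac12\sum(\delta_i^*)^2$.

For flips $\eta\in\{\pm1\}^n$, define $\zeta^\eta$ recursively by $\zeta_i^\eta=\eta_iz_i^*r_i+\sigma_{i-1}^\eta r_i'$, with $\sigma_0^\eta=0$. Since $|r_i'|\le1/2$, we have $\|\zeta^\eta\|\le CZe^{-\Lambda}$. By (\ref{eq:amp}),
\[
\sigma_n^\eta=\sum_i\eta_iz_i^*\,\sigma(r_i)\,\Gamma_i=e^{-\Lambda}\sum_i\pm J_i ,
\]
and every choice of signs arises from one $\eta$.

If a partition exists, some $\eta$ has $\sigma_n^\eta=0$ and $\mathcal E(\zeta^\eta)=\mathcal E_0$. Then
\begin{equation}\label{eq:yes}
\TMIN\le T_0+\mathcal E_0+CZ^3e^{-3\Lambda}.
\end{equation}

Suppose none exists, so that $|\sigma_n^\eta|\ge e^{-\Lambda}$ for all $\eta$. Take a path of duration at most $T_0$, and choose $\eta$ with $\eta_iz_i\ge0$. Subtracting the recursion for $\zeta^\eta$ and using $|r_i'|\le1/2$ gives
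\[
\|\zeta-\zeta^\eta\|^2\le C\sum_i\Big(|\zeta_i-z_ir_i-\sigma_{i-1}r_i'|^2+(|z_i|-z_i^*)^2\Big).
\]
The argument of each $M_i$ lies in the plane $z=0$. So proposition \ref{prop:module} and lemma \ref{lem:well} yield
\[
\mathcal E-\mathcal E_0\ge c\Lambda^{-2}\big(\|\zeta-\zeta^\eta\|^2+\sigma_n^2\big)\ge c\Lambda^{-2}\big(\|\zeta-\zeta^\eta\|^2+e^{-2\Lambda}\big).
\]
The cubic remainder is at most $C\|\zeta-\zeta^\eta\|^3+CZ^3e^{-3\Lambda}$. By lemma \ref{lem:global} this is less than half the right side. Hence
\begin{equation}\label{eq:no}
\TMIN\ge T_0+\mathcal E_0+c\Lambda^{-2}e^{-2\Lambda}.
\end{equation}
Since $Z=e^{o(\Lambda)}$, the bounds (\ref{eq:yes}) and (\ref{eq:no}) lie on opposite sides of
\[
H_0=T_0+\mathcal E_0+\Lambda^{-3}e^{-2\Lambda},
\]
each at distance at least $e^{-3\Lambda}$.

The construction takes polynomial time. The undilated module data are fixed analytic functions of $(\eps,h,\kappa)$. They solve a fixed finite system of equations built from rational numbers, square roots, logarithms, and exponentials, whose Jacobian we have shown stage by stage to be invertible. For large $\Lambda$, Newton's method from a fixed rational starting point evaluates them in time polynomial in the number of bits requested. The logarithm of (\ref{eq:amp}) has derivative bounded away from zero, and is solved by bisection. Dilating and placing a module, or taking one step of the recursion, magnifies errors by at most $e^{C\Lambda}$. So $O(n\Lambda)$ working bits give the route and $H_0$ to accuracy $2^{-40\Lambda}$.

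The leg lengths lie between $c$ and $C\Lambda^2$. Apply lemma \ref{lem:gate} with $\beta=2^{-10\Lambda}$, choosing all coordinates to be multiples of $2^{-32\Lambda}$. This gives an ordinary route of $5n+2$ points, and changes $\TMIN$ by less than $e^{-3\Lambda}/2$. Dilate by $2^{16\Lambda}$. The coordinates become integers, and any integer $H$ within $1$ of $2^{16\Lambda}H_0$ separates the two cases as required. \endproof

\subsection{Estimating the Minimum Time}

Searching a grid of velocities is a standard idea \cite{DXCR,PS}. To meet very close points exactly, we adapt the grid to each leg and use lemma \ref{lem:broken} to join legs whose speeds disagree.

\emph{Proof of theorem \ref{thm:approx}.} It suffices to obtain a factor $1+C\epsilon$ for small $\epsilon$. Let $\beta=\epsilon/N$, and let $\TMAX$ be an integer of polynomial length exceeding the stop-and-go time $\sum2|d_j|^{1/2}$. Take a path of duration $T\le\min(\TMAX,(1+\beta)\TMIN)$. Its speed is at most $T$, so leg $j$ lasts between $|d_j|/\TMAX$ and $\TMAX$.

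Slow each leg by a factor between $1+\beta$ and $(1+\beta)^2$, so that its duration is an integer power of $1+\beta$. Only polynomially many powers can occur. The result is a broken path with $|a|\le1-\beta$ and jumps of size at most $\beta T$.

At an interior point let the adjacent durations be $T'\le T''$, with corresponding velocities $v$ and $bv$, where $1/2\le b\le2$. Round $v$ to the nearest point $\hat v$ of $(\beta T'/100)\mathbb Z^2$. Round $b\hat v$ to the nearest integer multiple of $(\beta T''/100)\hat v/\|\hat v\|_1$, or to $0$ if $\hat v=0$. Round the final velocity to the grid of its leg. By (\ref{eq:cubic}) the corrected legs have $|a|\le1$, and they form a broken path of cost at most $(1+C\epsilon)\TMIN$. By (\ref{eq:ends}), each pair of durations allows only $O(\beta^{-3})$ rounded pairs of velocities.

Form a layered graph whose vertices at each point are these pairs of durations and velocities, with initial velocity zero. Join consecutive vertices when they agree on the duration $T'$ of their common leg and its boundary values pass an approximate feasibility test. By (\ref{eq:ends}), feasibility means that $(d/T'-v_0,\ v_1-d/T')/T'$ lies in the fixed symmetric convex body in $\mathbb R^4$ with support function $\nu$. Checking a net of directions of mesh $c\beta$ gives a test that accepts all values feasible with $|a|\le1$, and only values feasible with $|a|\le1+\beta$.

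Weight the graph by durations and jump sizes, computed to relative error $\epsilon$. Its shortest path has weight at most $(1+C\epsilon)\TMIN$. Conversely, uniform slowing and lemma \ref{lem:broken} turn any path in the graph into a path through the route, of duration at most $1+C\epsilon$ times its weight. \endproof

\section{Conclusion}

For planar paths from rest through ordered points, the minimum time can be approximated at a cost polynomial in $1/\epsilon$, but not in $\log(1/\epsilon)$ unless P${}={}$NP. The hard routes use very close pairs of points and legs that are nearly bang-bang. We do not know whether the problem remains hard when all legs have comparable lengths, or which geometric conditions on a route guarantee the hypothesis of proposition \ref{prop:base}.

\end{document}
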